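# Certified motion planning through arbitrarily narrow gaps with one fixed depth ray

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with constant speed and bounded turning rate must reach a target among finitely many unknown planar obstacles, whose boundaries have radius of curvature at least $r_0$. We show that no assumption is needed on the gaps between obstacles, or between parts of one obstacle. One depth ray, fixed along the velocity, suffices if its range exceeds $r_0/3$, the turning radius is at most $r_0/5$, the start and the target are $4r_0/5$ clear of obstacles, and position and sensor readings are exact. The path length is linear in the initial distance and the obstacle perimeters, however narrow the gaps. Conversely, there are corridors of width $w$ in which every correct deterministic algorithm with one ray of bounded slew rate must keep the ray within $O(\sqrt w)$ of the agent's axis. For following an obstacle from a nearly tangent start, any turning radius below $r_0$ and any positive range suffice.

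## 1 Problem Setup

This article concerns the model of Skouloudis and Megretski [1]. We choose units in which the speed and $r_0$ equal $1$. A *terrain* is a finite family of pairwise disjoint compact sets $A_i\subset\mathbb R^2$, each enclosed by a $C^2$ Jordan curve of curvature at most $1$ in absolute value. We write $A=\bigcup A_i$ and let $L_i\ge 2\pi$ be the perimeter of $A_i$. The target is the origin, and $m_i$ is its distance from $A_i$.

The agent is a point with dynamics
$$\dot x=v,\qquad \dot v=uSv,\qquad |v|=1,\qquad |u|\le M,$$
where $S$ is the counterclockwise rotation by $\pi/2$. It knows $x$ and $v$ but not the terrain. A state is *free* if $x\notin A$. Any contact with $A$ is a collision.

The sensor is a ray of length $d_m$ at an angle $\phi$ to $v$, with $|\dot\phi|\le\gamma$. If the ray meets $A$ at a distance less than $d_m$, the sensor returns the depth $d$ of the first such point, called the *impact point*. It also returns the counterclockwise angle $\psi\in[0,\pi]$ from the ray to the boundary tangent there, boundaries being oriented clockwise. Otherwise it returns only $d=d_m$. Our one further assumption concerns the endpoints, and is also made in [1].

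**Assumption 1.** The open discs $B(0,4/5)$ and $B(x(0),4/5)$ do not meet $A$, and $v(0)$ points at the target.

In [1], $M=5$ and $d_m=4/5$, and the sensor is turned sideways to follow an obstacle. Two clearance conditions are imposed there: obstacles must be at least $8/5$ apart, and a unit disc must be able to roll around the outside of each. A simulation shows a collision when the second condition is dropped. We ask whether clearance is needed by the problem or only by that controller. Without it, the target may lie behind a winding corridor of unknown and arbitrarily small width. Once inside, the agent can neither stop nor turn round, and it sees at most one wall at a time.

The other sensor-based guarantees that we know for such agents also rely on clearance. Matveev, Hoy and Savkin [2] require a collar more than three turning radii wide around the obstacle. Chernov and Matveev [3] keep the agent out of passages narrower than its turning diameter. Following a single boundary with rigid lateral rays is treated in [4, 5]. Clearance is not needed when the obstacles are convex, of bounded curvature and known in advance [6, 7]. Nor is it needed by the Bug algorithms of Lumelsky and Stepanov [8], whose agent may touch walls and turn on the spot.

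We show that both clearance conditions can be dropped, and that the sensor need not move. Our global strategy is Bug1 from [8]: circle an obstacle, then leave it where it is closest to the target. Steering by the point where the line of sight grazes a bend is a known model of human driving [9].

Unlike [1], we assume exact measurements. We also claim no uniform safety margin, since arbitrarily narrow gaps exclude one.

## 2 Control Algorithm

In this section $\phi\equiv0$, $M\ge5$ and $d_m>1/3$. We call the wall at the impact point a *right wall* if $\psi\le\pi/2$ and a *left wall* if $\psi\ge\pi/2$. Put
$$\alpha=\min(\psi,\pi-\psi),\qquad Z=d\cot(\alpha/2),$$
with $Z=\infty$ if $\alpha=0$ or nothing is detected. Thus $Z\ge d$. For a straight wall, $Z$ is the radius of the turn that would just graze it.

An *alarm* is a time at which $Z=1/3$. Except in its final approach to the target, the agent uses only $u=5$ (a left turn) and $u=-5$ (a right turn), and obeys the following rule.

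> **At every alarm, reverse the direction of turning.**

An alarm that ends a right turn is a *right alarm*. One that ends a left turn is a *left alarm*.

The rule works because two walls of bounded curvature that come close must be nearly parallel. When the ray slips off one wall and lands on another, the new reading therefore never raises an alarm at once. By Lemma 3, the rule alone prevents collisions in every terrain. The modes below add further reversals in order to make progress.

### 2.1 Controller Modes

Fix a small $\tau>0$, independent of the terrain. Let $b\in(-\pi,\pi]$ be the angle from $v$ to $-x$.

**Mode (i), attraction.** This is the initial mode. Every $\tau$ time units, set $u=5$ if $b\ge0$ and $u=-5$ otherwise. An alarm takes priority and starts mode (ii). If $|x|\le1/2$, ignore the sensor, turn towards the target until $b=0$, and then go straight to it.

**Mode (ii), locking.** Suppose the mode starts with a right alarm at time $t_0$. After a left alarm, exchange left and right in all that follows. Each right turn lasts until the next alarm. Each left turn lasts until the next alarm or for time $\tau$, whichever comes first. The mode ends at $t_1=t_0+3$.

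**Mode (iii), tracking.** The steering is as in mode (ii). The agent must now recognise a completed lap. Returning close to an earlier position is not enough, because different corridors may run arbitrarily close together.

Let $K(t)$ be the segment from $x(t)$ to the impact point if $t$ is a right alarm, and let $K(t)=\{x(t)\}$ otherwise. Times $t,t'\ge t_1$ *match* if
$$K(t)\cap K(t')\ne\emptyset\qquad\text{and}\qquad\langle v(t),v(t')\rangle\ge1/2.$$
Let $t_2$ be the first time from $t_1+1$ on that matches a time in $[t_1,t_1+\sqrt\tau]$. Let $t_*$ be the first minimiser of $|x|$ on $[t_1,t_2+1/2]$.

**Mode (iv), unlocking.** From time $t_2+1$, keep the same steering and wait for a time that matches one in $[t_*,t_*+\sqrt\tau]$. At the first right alarm $t_3$ from then on, reverse as usual and return to mode (i).

## 3 Main Results

**Theorem 1.** *Let $M\ge5$, $d_m>1/3$ and $\phi\equiv0$. For every $\epsilon>0$ and all sufficiently small $\tau$, the following holds in every terrain satisfying Assumption 1. The algorithm of §2 reaches the target without collision, after finitely many switches, at a time*
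$$T\le(1+\epsilon)\Big(|x(0)|+2\sum_{i\in I}L_i\Big)+5|I|,\qquad I=\{i:m_i<|x(0)|\}.$$

*Proof.* Lemma 3 excludes collisions and accumulating switches. The final approach takes place in $B(0,4/5)$, which is free.

By Lemma 5, modes (ii)–(iv) at $A_i$ last at most $(2+O(\tau^2))L_i+4+O(\sqrt\tau)$. By Lemma 6, the distances $m_i$ of the successive obstacles visited are less than $|x(0)|$ and strictly decrease. Hence only obstacles in $I$ are visited, each at most once.

Lemma 6 also bounds the duration of each attraction phase. These bounds telescope to at most $(1+O(\tau^2))|x(0)|+0.6|I|$. Adding the two contributions gives the claim. ∎

For comparison, the bound for Bug1 is $|x(0)|+\frac32\sum L_i$ [8]. Our next result shows that the direction of the ray is essentially forced.

**Theorem 2.** *Fix $M$, $\gamma$ and $d_m$. There is a constant $C$ with the following property. For every small $w>0$ there is a terrain with one obstacle, satisfying Assumption 1, in which every path to the target passes through a corridor of width $w$. Any deterministic algorithm that reaches the target without collision in all terrains satisfying Assumption 1 must keep*
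$$|\sin\phi|\le C\sqrt w$$
*throughout its first passage of a fixed stretch of length $2$ of this corridor. In particular, no such algorithm exists for a ray fixed at an angle other than $0$ or $\pi$.*

Thus no choice of gains can make the lateral tracking of [1] safe without clearance. Finally, the value $M=5$ is not needed for tracking itself.

**Theorem 3.** *Let $M>1$, $d_m>0$ and $\phi\equiv0$. For all sufficiently small $\tau$ there is a control law, using only $d$, $\psi$ and clocks, with the following property in every terrain. If initially the ray meets $A_i$ with $\psi\le d\le\tau$, then the agent never collides and circles $A_i$ for ever. It stays within $O(\tau^2)$ of $\partial A_i$ and advances along it at rate $1+O(\tau^2)$. The implied constants do not depend on the terrain.*

The threshold is sharp apart from the case $M=1$. For $M<1$, even an agent with a map cannot pass a sufficiently narrow corridor bent along a unit circle (§A.6).

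Theorems 2 and 3 are proved in §A.5 and §A.6. We do not settle full navigation for $1\le M<5$, the rear-facing ray $\phi=\pi$, or the effect of noise.

## 4 Example

The motion in a straight corridor of width $w\ll\tau^2$ can be computed exactly. All reversals there occur at alarms.

Let $\theta$ be the angle between $v$ and the walls, and let $c_k$ be the value of $1-\cos\theta$ at the $k$th alarm. The agent is then at distance $c_k/3$ from the wall that it sees. The next turn has radius $1/5$, so it clears that wall by $2c_k/15$. At the following alarm,
$$w=\frac{2c_k}{15}+\frac{c_{k+1}}5+\frac{c_{k+1}}3,\qquad\text{that is,}\qquad c_{k+1}=\frac{15w}8-\frac{c_k}4 .$$
Hence $c_k\to3w/2$. Without knowing $w$, the agent settles into a slalom that clears both walls by $w/5$. The depth at each alarm is about $\sqrt{w/12}$, whereas a lateral ray would measure less than $w$.

## A Derivations

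Except in §A.5, the symbols $O(\cdot)$ and $o(1)$ refer to $\tau\to0$ and are uniform over terrains.

### A.1 Walls

Fix an obstacle of perimeter $L$, and let $f:\mathbb R\to\mathbb R^2$ parametrise its boundary clockwise by arc length. Then $N=Sf'$ points into free space, and $f''=\kappa N$ with $|\kappa|\le1$. The map
$$\Phi(s,n)=f(s)+nN(s)$$
is a local diffeomorphism on $\mathbb R\times(-1,1)$. It need not be injective, so we always work with lifts of curves to this strip. We call $n$ the *height*.

If a unit speed curve has signed curvature $k$ and makes the angle $\theta$ with $f'(s)$, its lift satisfies
$$s'=\frac{\cos\theta}{1-\kappa n},\qquad n'=\sin\theta,\qquad \theta'=k-\frac{\kappa\cos\theta}{1-\kappa n}.\tag{1}$$
For $0\le n<1$ we have
$$-\frac1{1-n}\le\frac{-\kappa}{1-\kappa n}\le\frac1{1+n}.\tag{2}$$
The first lemma is a curved form of Glaeser's inequality [10].

**Lemma 1.** *Suppose that $\partial A$ passes through $\Phi(s,n)$, where $0<n<1$, at an angle $\beta\in[0,\pi/2]$ to the line spanned by $f'(s)$. Then*
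$$(1+n)^2+2(1+n)\cos\beta>3.$$
*In particular $\beta\le2.3\sqrt n$. Moreover $\beta<\pi/2$ if $n\le0.7$, and $\beta<1.18$ if $n\le0.39$.*

*Proof.* Lift this boundary curve and put $E=(1+n)^2+2(1+n)|\cos\theta|$. Wherever $E\le3$ and $n>0$,
$$\sin^2\theta\ge1-|\cos\theta|\ge\frac{n(n+4)}{2(1+n)}\ge n .$$
Suppose that $E\le3$ at the given point, and follow the curve in the direction in which $\sin\theta<0$. By (1) and (2), almost everywhere,
$$E'=2\sin\theta\,\big[1+n+|\cos\theta|-(1+n)\operatorname{sgn}(\cos\theta)\,\theta'\big]\le0 .$$
So $E\le3$ and $n'\le-\sqrt n$ persist, and the lift reaches $n=0$ after a finite length. This is impossible, because $\partial A$ is an embedded curve and the line $n=0$ is a whole component of $\Phi^{-1}(\partial A)$.

The inequality just proved gives $1-\cos\beta<2n$, so $\sin(\beta/2)<\sqrt n$ and $\beta\le2.3\sqrt n$. The last two bounds follow by substitution. ∎

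Let $h(s)$ be the least $n>0$ with $\Phi(s,n)\in A$, capped at $0.7$. The function $h$ is positive, $L$-periodic and lower semicontinuous. By Lemma 1, $\partial A$ crosses the normal transversally wherever $h<0.7$. Hence $h$ is continuous, and where $h<0.7$ its graph is a lifted boundary arc with the obstacle above it.

We call $\{0<n<h(s)\}$ the *channel*, the line $n=0$ its *floor*, and these arcs its *ceiling*. A curve that starts in the channel and stays below height $0.7$ remains in the channel until it meets the floor or the ceiling.

**Lemma 2.** *Let $\phi=0$, and fix $z$ with $1/3<z<\min(d_m,0.34)$.*

*(a) Suppose the agent is in the channel with $n\le1/3$, $-\pi/2<\theta\le10^{-3}$ and $d\le1/3$. Then the impact point is either on the floor with $\psi<\pi/2$ or on the ceiling with $\psi>\pi/2$.*

*(b) Suppose that free states with $Z\le z$ converge to a state whose ray first meets $A$ tangentially, at depth $d_0\ge0$. Then $d_0=0$ and their depths tend to $0$.*

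*(c) The function $\min(Z,z)$ is continuous on the set of free states.*

*Proof.* (a) Normals solve (1) with $k=0$, so $\theta>-\pi/2$ along the whole ray. On the floor, therefore, $\psi=-\theta<\pi/2$. Along the ray $\theta'\le1$, whence $\theta\le0.335$ and $n\le0.39$. On the ceiling, Lemma 1 gives $\pi-\psi\le0.335+1.18<\pi/2$.

(b) Pass to a subsequence along which $d\to d_\infty$ and $\alpha\to\alpha_\infty$. Then
$$d_0\le d_\infty\le z\tan(\alpha_\infty/2).$$
If $d_\infty=d_0$, then $\alpha_\infty=0$, so both depths vanish.

Suppose instead that $D=d_\infty-d_0>0$. After a reflection, the part of the limit ray between these two depths lifts to a segment that starts with $n=\theta=0$. It has $n\ge0$, being a limit of free segments. By (1) and (2), $n\le D^2/2$ and $|\theta|\le1.1D$ along it. Lemma 1 then gives $\alpha_\infty\le1.1D+2.3D/\sqrt2\le3D$. Since $\tan(\alpha/2)\le2\alpha/\pi$ on $[0,\pi/2]$, we obtain $d_\infty\le6zD/\pi<D$, a contradiction.

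(c) If the ray does not meet $A$ within depth $z$, then $Z>z$ nearby. If it first meets $A$ transversally, then $d$ and $\psi$ are $C^1$ nearby. If it first meets $A$ tangentially, then $Z>z$ nearby by (b). ∎

### A.2 Collision avoidance

**Lemma 3.** *Let the agent start in a free state with $Z>1/3$, use $u=\pm5$, and reverse at every alarm. Allow any other reversals, finitely many in each bounded time interval. Then the motion exists for all time, has no collision, keeps $Z\ge1/3$, and has finitely many alarms in each bounded interval. Right alarms occur at right walls, and left alarms at left walls.*

The algorithm meets the hypothesis, since each of its other reversals ends a period of length $\tau$.

*Proof.* Near a transversal reading, differentiating $x+dv=f$ gives
$$\dot d=-1+ud\cot\psi,\qquad\dot\psi=u\Big(\frac{\kappa d}{\sin\psi}-1\Big).\tag{3}$$
For a right wall put $q=\tan(\psi/2)\le1$, so that $Z=d/q$. Then (3) yields
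$$q\dot Z=-1+uZ-\frac{u\kappa Z^2(1+q^2)^2}{4}.$$
At $Z=1/3$ and $u=5$, the right side is at least $-1+\frac53-\frac59>0$.

Consequently a left turn cannot bring $Z$ down to $1/3$ with $\psi<\pi/2$, so left alarms occur at left walls. By symmetry, right alarms occur at right walls. The same inequality shows that $Z>1/3$ just after each reversal at an alarm. This includes the case $\psi=\pi/2$, where by (3) the angle moves into the required range. With Lemma 2(c), we get $Z\ge1/3$ for as long as the motion exists.

Suppose that the motion ends at a finite time $T$, by collision or by accumulation of alarms. The state has a limit at $T$. Near $T$ all reversals are at alarms, so right and left alarms alternate. There are three cases.

*The limit state is free.* Then alarms of both kinds accumulate, so the limit has $\psi=\pi/2$ and $d=1/3$. By (3), $\psi$ strictly decreases during every late left turn. But such a turn starts with $\psi\le\pi/2$ and ends with $\psi\ge\pi/2$, a contradiction.

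*The agent meets $\partial A$ transversally.* Then $d\to0$ while $\alpha$ has a positive limit, so $Z\to0$, a contradiction.

*The agent meets $\partial A$ tangentially,* say with the obstacle on its right. By Lemma 2(b), the impact points of late alarms are close to $x(T)$, so these alarms have $\psi$ close to $0$. They cannot alternate, so $u$ is constant near $T$. A right turn would reach $x(T)$ from inside the obstacle, and hence $u=5$.

Take Cartesian coordinates at $x(T)$ in which the wall is $Y=\kappa X^2/2+o(X^2)$. At time $T-r$ the ray is, to leading order, the line $Y=-5r^2/2-5rX$ issuing from $X=-r$. With $\sigma=\sqrt{25-5\kappa}$, this gives $d\sim\sigma r/(5+\sigma)$ and $\psi\sim\sigma r$. Thus $Z\to2/(5+\sigma)<1/3$, a contradiction. ∎

### A.3 Locking and tracking

Let mode (ii) begin with a right alarm on an obstacle of perimeter $L$. Lifting the ray backwards from the impact point places the agent in the channel of that obstacle. In this section we let the steering of mode (ii) run for ever.

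**Lemma 4.** *The agent stays in the channel, and the impact point of every right alarm is on the floor. For $t\ge t_1$,*
$$n=O(\tau^2),\qquad\theta=O(\tau),\qquad\dot s=1+O(\tau^2).$$
*From then on, right alarms occur at intervals $O(\tau)$ and have depth $O(\tau)$.*

*Proof.* Consider a right alarm on the floor. It has $d=\frac13\tan(\psi/2)\le\psi/4$. Along its ray $n\le1/3$ and $|\theta'|\le3/2$, so $\theta$ lies in $[-11\psi/8,-5\psi/8]$. The agent's height is therefore at most $11\psi^2/32$, and its state satisfies
$$n\le1/3,\qquad-\pi/2\le\theta\le-\sqrt n.\tag{4}$$
Let $n_a$ be this height, and follow the motion to the next right alarm. While $|\theta|\le\pi/2$ and $n\le1/3$, we have $3\le\dot\theta\le6$ in a left turn and $-7\le\dot\theta\le-4$ in a right turn. The left turn lasts at most $\tau$.

It follows that $\theta\le6\tau-\sqrt{n_a}$, and that $\theta$ is positive for a time at most $5\tau/2$. Hence $n\le n_a+15\tau^2$, and
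$$\theta\le10\tau-\sqrt n.\tag{5}$$
So $n$ strictly decreases whenever $n>100\tau^2$. In particular $n<1/3$ after $t_0$.

The angle $\theta$ cannot reach $-\pi/2$ after $t_0$, since the ray would then be a normal and $Z=n<1/3$. So the right turn must end. By Lemma 2(a), it ends with an alarm on the floor. By induction, (5) holds at all times.

While $n\ge400\tau^2$, (5) gives $\frac{d}{dt}\sqrt n\le-1/5$. Since $5/\sqrt3<3$, we have $n\le400\tau^2$ for $t\ge t_1$.

If $\theta=-\vartheta<0$ at such a time, then $\theta\le-\vartheta/2$ for a further time $\vartheta/14$. During this time the height falls by at least $\vartheta^2/35$. There is no collision, so $\vartheta=O(\tau)$.

The estimate of $\dot s$ now follows from (1). Right turns last $O(\tau)$ because $\dot\theta\le-4$. At a right alarm, $d\le\psi/4\le2|\theta|/5=O(\tau)$. ∎

**Lemma 5.** *The times $t_2$ and $t_3$ exist. The coordinate $s$ covers a full period during $[t_1,t_2+1/2]$, and*
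$$s(t_3)\in s(t_*)+L\mathbb Z+O(\sqrt\tau),\qquad t_3-t_0\le(2+O(\tau^2))L+4+O(\sqrt\tau).$$

*Proof.* We first show that matching times satisfy $s(t')-s(t)\in L\mathbb Z+O(\tau)$. A common point $y$ of $K(t)$ and $K(t')$ has lifts $(s,n)$ and $(s',n')$. These have heights $O(\tau^2)$ and lie within $O(\tau)$ of the respective agent positions. The condition on the velocities gives $\langle N(s),N(s')\rangle>0$. If $y\in\partial A$, then $f(s)=f(s')$ and we are done.

Otherwise, consider the segment from $y$ to $f(s')$. It has direction $-N(s')$, is free except at its end, and meets $\partial A$ orthogonally there. Lift it starting from $(s,n)$. If the lift ends on the floor, it is a normal, so $s\equiv s'\pmod L$. If it ends on the ceiling, whose slope there is $O(\tau)$ by Lemma 1, then $-N(s')=N(s)+O(\tau)$. This contradicts $\langle N(s),N(s')\rangle>0$.

Conversely, let $a\ge t_1$ and let $k\ge1$ be an integer. Over an interval $[s(a),s(a)+C\tau]$, compare the path with its $k$th later lap, shifted by $kL$. Both are graphs over $s$. If they meet, we have a match. If not, and $C$ is large, Lemma 4 gives a right alarm of the upper graph whose segment reaches the floor within the interval. This segment crosses the lower graph, and again we have a match. So some time in $[a,a+\sqrt\tau]$ matches a time $t'$ with $s(t')=s(a)+kL+O(\tau)$.

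The set of times matching a compact interval is closed, so the first matches in modes (iii) and (iv) exist. The two facts above give $s(t_2)=s(t_1)+L+O(\sqrt\tau)$. They also give the stated position of $s(t_3)$, with $s(t_3)\le s(t_2+1)+L+O(\sqrt\tau)$. The time bound follows from $\dot s=1+O(\tau^2)$. ∎

### A.4 Unlocking

**Lemma 6.** *If the agent leaves $A_i$ and next locks on to $A_j$, then $m_j<m_i$, and the attraction phase between them lasts at most $0.6+(1+O(\tau^2))(m_i-m_j)$. The same holds for the first phase, with $|x(0)|$ in place of $m_i$ and without the term $0.6$. A phase with no alarm ends at the target and obeys the same bound with $m_j=0$.*

*Proof.* We have
$$\frac d{dt}|x|=-\cos b,\qquad\dot b=-u+\frac{\sin b}{|x|}.$$
While $|x|\ge1/2$, turning towards the target reduces $|b|$ at a rate between $3$ and $5$, and always $|\dot b|\le7$. Once $b$ has vanished, therefore, $|b|\le7\tau$ and $|x|$ falls at rate $1-O(\tau^2)$. This remains true in the final approach.

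At an alarm with $|b|\le\pi/4$, the impact point is closer to the target than the agent is, because $d\le1/3<2|x|\cos b$. This settles the first phase.

*The state at unlocking.* Write $m=m_i\ge4/5$ and $s_*=s(t_*)$. During its first lap the agent crosses the normal at a point of $A_i$ nearest to the target. That normal points at the target, so $|x(t_*)|<m$. Hence
$$m\le|f(s_*)|\le m+O(\tau^2).$$
The function $|f(s)|$ has minimum $m$ and second derivative at most $9/4$ in absolute value. Its derivative at $s_*$ is therefore $O(\tau)$. Since $|x(t_*)|<|f(s_*)|$, it follows that
$$N(s_*)=-f(s_*)/|f(s_*)|+O(\tau).$$
Thus $|\Phi(s_*,n)|$ decreases in $n\in[0,0.7]$, and in particular
$$|\Phi(s_*,h(s_*))|<m.\tag{6}$$

By Lemmas 4 and 5, at time $t_3$ we have $|x|=m+O(\sqrt\tau)$ and $b=\pi/2+O(\sqrt\tau)$. The agent now turns left, on a circle of radius $1/5$ whose centre is at distance at least $3/5-o(1)$ from the target. While $b\ge0$, this gives $|x|^2\ge\frac9{25}-\frac1{25}-o(1)>\frac14$.

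Unless an alarm intervenes, $b$ therefore vanishes within time $0.6$. During this turn, for an absolute constant $c>0$,
$$|x(t)|\le m+O(\sqrt\tau)-c(t-t_3)^2.\tag{7}$$
In particular $|x|<m$ from the time at which $b$ reaches $\pi/4$. This gives the time bounds, once we know that $m_j<m$. It also gives $m_j<m$ for any alarm from that time on.

*An early alarm.* It remains to consider an alarm at a time $t_4$ with $\pi/4<b\le\pi/2+o(1)$. It is a left alarm, and $d=\frac13\tan(\alpha/2)$. Let $W\in\partial A_j$ be the point at arc length $d$ from the impact point, in the clockwise direction. In the frame $(v,Sv)$,
$$W-x=\varrho\,\big(\sin\tfrac\alpha2,\cos\tfrac\alpha2\big)+e,\qquad\varrho=2d\sin\tfrac\alpha2,\qquad|e|\le d^2/2 .$$
Here $4d^2\le\varrho\le\sqrt2/3$. The displayed unit vector makes an angle at most $\pi/4+o(1)$ with $-x$. Since $|x|\ge1/2$,
$$|W|\le|x|-\varrho\cos\big(\tfrac\pi4+o(1)\big)+\varrho^2+\frac\varrho8\le|x|-\frac\varrho{10}\le|x|-0.4\,d^2.$$

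Suppose that $m_j\ge m$. Then this estimate and (7) force both $d$ and $t_4-t_3$ to be $O(\tau^{1/4})$. So the path from $t_3$ to $t_4$ and the ray at $t_4$ lie in the channel of $A_i$. Along them $n$, $\theta$ and $s-s_*$ (modulo $L_i$) are all $o(1)$.

An impact on the floor would have $\psi=o(1)$, so the impact point is on the ceiling. By Lemma 1 the ceiling has bounded slope at small heights, so this ceiling arc extends to $s_*$. Hence $\Phi(s_*,h(s_*))\in A_j$, and (6) gives $m_j<m$, a contradiction. ∎

### A.5 Orientation of the sensor

We prove Theorem 2. Here $O(\cdot)$ refers to $w\to0$, with constants depending only on $M$ and $\gamma$.

Take as obstacle a large thick ring around the target, opened by one slit, and start the agent outside it. Let the slit contain the corridor $\{|s|\le3,\ 0<n<w\}$, whose floor is an arc of radius $10$ and in which $s$ increases towards the target. Complete the rest of the boundary with curvature at most $1$.

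By (1), $|\dot\theta|\le M+1$ in the corridor. If $|\sin\theta|=\vartheta$, the height therefore changes by at least $\vartheta^2/(4M+4)$ in the next $\vartheta/(2M+2)$ time units. So a collision-free run has $\sin\theta=O(\sqrt w)$ on $|s|\le5/2$. After first entering this part, the agent crosses it with $\theta=O(\sqrt w)$ and $\dot s=1+O(w)$.

Because the corridor is curved, every free segment through a point with $|s|\le2$ has length $O(\sqrt w)$.

Suppose that, during this first passage, $\sin\phi>C\sqrt w$ at a time $\bar t$ at which the position $(\bar s,\bar n)$ has $|\bar s|\le1$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Raise the floor to the graph
$$n=\bar n\,\chi\Big(\frac{s-\bar s}{\Lambda\sqrt w}\Big).$$
For a large absolute constant $\Lambda$, the new boundary has curvature at most $1$. The bump has slope $O(\sqrt w)$, and it misses the ceiling because $\bar n<w$. We thus have a new terrain satisfying Assumption 1. The old path meets its obstacle no later than $\bar t$.

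We claim that the readings along the old run are unchanged before the first such contact. A ray that reaches the bump must be emitted within $O(\sqrt w)$ of it, and hence within time $O(\sqrt w)$ of $\bar t$. The slew bound then gives $\sin\phi\ge(C-O(1))\sqrt w$. By (1), the ray climbs at a rate at least $(C-O(1))\sqrt w$ along its whole length. For large $C$ it climbs faster than the bump. It starts above the bump, and so cannot meet it. This proves the claim.

A deterministic algorithm therefore repeats the old run in the new terrain and collides. If $\sin\phi<-C\sqrt w$, lower the ceiling instead. ∎

### A.6 Tracking for every $M>1$

We prove Theorem 3. Constants may now depend on $M$. Fix $1<\mu<\nu<M$, and put
$$\eta=\frac{M-\nu}{12M},\qquad\ell=\sqrt\tau<d_m .$$
Call a reading *steep* if $d\le\ell$ and $\alpha>\mu d$.

**The law.** The agent uses $u=\pm M$ and begins with a right turn. Let $a(t)$ be the length of the longest interval $(t-a,t)$, within the current turn, on which every reading is steep and on the side towards which the agent is turning. The agent reverses at the first time at which
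$$a(t)\ge\eta\,d(t).\tag{8}$$
A first such time exists whenever any does, because $d$ is lower semicontinuous. A left turn is also ended as soon as it contains an open interval of length $\tau$ with no steep right reading.

**Local geometry.** Initially the agent is in the channel of $A_i$, with $n=O(\tau^2)$ and $\theta=O(\tau)$. We argue while $n\le\tau^{3/2}$ and $|\theta|\le\tau^{3/4}$, and show at the end that these bounds persist. In this region $\dot\theta$ has the sign of $u$ and $|\dot\theta|\ge(M-1)/2$. So each turn lasts $o(\ell)$.

Use coordinates $(X,Y)$ in the agent's frame $(v,Sv)$, with $|X|\le2\ell$. The floor is a graph $Y=g(X)$. If the ceiling stays above height $\ell$ in this window, it is out of reach below, and we set $G=+\infty$. Otherwise, by Lemma 1, it is a graph $Y=G(X)>g(X)$.

Both graphs have slope $o(1)$ and second derivative at most $1+o(1)$ in absolute value. Within depth $\ell$, the floor is therefore seen as a right wall and the ceiling as a left wall.

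Unless the reading is a steep right one, we claim that
$$g(X)\le\nu X^2/2\qquad(0\le X\le\ell).\tag{9}$$
For $X\le d$ we have $g\le0$. For $X>d$ and an impact on the ceiling,
$$g<G\le(1+o(1))(X-d)^2/2.$$
For $X>d$ and an impact on the floor with $\alpha\le\mu d$,
$$g\le\nu d(X-d)+\nu(X-d)^2/2\le\nu X^2/2.$$
This proves (9). Symmetrically, $G\ge-\nu X^2/2$ unless the reading is a steep left one. Both inequalities pass to limits of states.

**Turning back is safe.** We claim that from any state of a right turn, including its end, a left turn of length $\ell/2$ would stay strictly above the floor.

Let $t$ be the time and let $a=a(t)$. At time $t-a$ the state is a limit of states whose readings are not steep right ones. This also holds if $t-a$ is the start of the turn, by the way left turns end and by the initial condition. So (9) holds in the frame of time $t-a$.

Since (8) failed before $t$, we have $a/\eta\le\ell$, and the ray at time $t$ lies on or above the floor for a length $a/\eta$. The left turn lies strictly above that ray. It therefore clears the floor for $X\le a/(2\eta)$.

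In the same frame, the path has $Y''\ge-2M$ for a time $a$ and $Y''\ge M$ afterwards. Hence
$$Y\ge\tfrac12MX^2-3MaX>\tfrac12\nu X^2\qquad\text{for }X>\frac a{2\eta}.$$
With (9), this proves the claim. In the same way, a right turn of length $\ell/2$ from any state of a left turn, or from the initial state, stays strictly below the ceiling.

**No collision.** By the claim, a right turn cannot meet the ceiling. It can meet the floor only transversally, since $M>1$. But then the readings would be steep with $d\to0$, and (8) would end the turn first. Left turns are treated alike.

Suppose that reversals accumulate at a finite time. Then all late reversals are caused by (8), and the depths at these times tend to $0$.

At the end of such a left turn, the impact point is on the ceiling. Indeed, if it were on the floor, the slightly earlier rays would pass below it and also hit the floor first, contradicting $a>0$. Likewise, at the end of a right turn the impact point is on the floor. So the floor and the ceiling both contain the limiting position in the strip, which contradicts $h>0$.

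**The bounds persist.** At a steep right reading, (1) gives $\theta\le-\psi+(1+o(1))d$ and $n\le3\psi^2$. Since $\psi>\mu d$, it follows that $\theta\le-c\sqrt n$ for some $c>0$.

After the latest such reading, the agent turns left for a time at most $\tau$, and then right. As in the proof of (5), we obtain
$$\theta\le O(\tau)-c\sqrt n .$$
The same bound holds during the initial right turn. Hence $n=O(\tau^2)$ and $\theta\le O(\tau)$.

A left turn starting from $\theta=-\vartheta<0$ loses height of order $\vartheta^2$. The claim above therefore gives $\theta\ge-O(\sqrt n)$ during right turns. During left turns $\theta$ increases. So $\theta=O(\tau)$, and the agent never leaves the region under consideration. Finally, (1) gives $\dot s=1+O(\tau^2)$. ∎

To see that $M<1$ is impossible, take a corridor of width $w$ along a quarter of the boundary of a unit disc. As in §A.5, a path through it has $\theta=O(\sqrt w)$ away from its ends. But (1) with $\kappa=-1$ gives $\dot\theta\ge1-M-O(w)$. For small $w$, these two bounds are incompatible over a unit length.
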